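# Sharp Guarantees on Control Requirements via Reward Shaping in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—A learned controller is often required to reach a goal region within a settling time and to stay there until a permanence time. For deterministic systems, De Lellis et al. shaped the reward so that a large learned value certifies both requirements, provided that the learned value and the true return lie on the same side of a threshold. We remove this hypothesis and allow stochastic dynamics. Any bounded value function, together with its one-step Bellman residual, bounds the probability of violating the requirements, and the bound is attained. We also determine the best guarantee on optimal policies that a model-free reward on state transitions can give. For deterministic systems this yields a necessary and sufficient condition in closed form. For systems that can be settled from every state, the best guarantee on the violation probability decays geometrically in the settling time, and we compute it exactly.

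**Index Terms**—Learning-based control, reward shaping, policy validation, stochastic systems, minimax bounds.

## I. Introduction

Reinforcement learning maximizes a discounted return, whereas control requirements are stated in terms of settling times and steady-state errors. It is therefore important to know how much a return can say about such requirements when no model is available.

De Lellis, Coraggio, Russo, Musolesi and di Bernardo [1] studied this question for deterministic systems. They add to a bounded reward a bonus inside the goal region and a penalty for leaving it. Trajectories whose return exceeds a threshold $\sigma$ then meet the requirements, and are called *acceptable*. Their main theorem [1, Thm. III.17] certifies the greedy policy of a learned function $Q$ when $\max_uQ(x,u)>\sigma$.

Three points remain open in that work. The theorem assumes that $\max_uQ-\sigma$ has the same sign as the unknown true return minus $\sigma$. Optimal policies are shown to be acceptable only if some policy exceeds $\sigma$, and this is verified only for trajectories that stay in the goal forever. Stochastic dynamics are left for future work.

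In related literature, potential-based shaping preserves optimal policies [2], and large failure penalties can enforce safety [3], [4]. Modified Bellman equations handle reach-avoid and reach-avoid-stay tasks [5], [6]. Some tasks cannot be expressed by Markov or discounted rewards [7], [8]. If time is added to the state, finite-horizon requirements can be treated by dynamic programming [9]. Here, as in [1], neither the reward nor the learned policy has a clock.

Bellman inequalities for discounted values give lower bounds on reach-avoid probabilities [10], [11], and a discounted value bounds the probability of hitting a goal within a given horizon [12, App. A.3]. Ranking supermartingales give Markov-type tail bounds, and exponential ones under bounded differences [13]. Our certificate is a drift argument of this family. What it adds is a joint bound for settling and permanence with exact constants.

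The contributions are as follows.

1. We prove a certificate for stochastic systems and arbitrary bounded $Q$, with no sign hypothesis (Theorem III.2), and show that it is attained (Proposition III.3).
2. We bound the violation probability of optimal policies in terms of any behavior that the system can produce (Theorem III.6). No model-free reward on state transitions has a better bound (Theorem III.7).
3. For deterministic systems, we find exactly how long a feasible trajectory must stay in the goal for shaping to succeed (Corollary III.8). A finite time suffices, but the permanence time itself does not.
4. For systems that can be settled from every state, we find the exact, geometrically small, minimax violation probability (Theorem III.10).

Section II states the problem and Section III contains the results. Section IV evaluates the bounds numerically and Section V concludes. Two constructions are deferred to the Appendix.

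## II. Problem statement

### A. Problem set-up

Consider the system $x_{k+1}\sim P(\cdot\mid x_k,u_k)$, with standard Borel state and input spaces $\mathcal X$ and $\mathcal U$. The deterministic systems $x_{k+1}=f(x_k,u_k)$ of [1] are a special case. All sets and functions are taken to be measurable.

A *policy* is a map $\pi:\mathcal X\to\mathcal U$. A *strategy* is a control rule that may also use the history and randomization.

We are given a goal region $\mathcal G\subset\mathcal X$, a settling time $k_s\ge1$, a permanence time $k_p\ge1$, and a discount factor $\gamma\in(0,1)$. We write
$$[n]:=\frac{1-\gamma^n}{1-\gamma},\qquad\text{so that}\qquad[n+1]=1+\gamma[n].$$

### B. Acceptable sequences

The *labels* of a sequence $(x_k)_{k\ge0}$ are $\ell_k:=\mathbf 1\{x_k\in\mathcal G\}$. With $\min\varnothing=\infty$, set
$$k_{\rm enter}:=\min\{k\ge0:\ell_k=1\},\qquad k_{\rm exit}:=\min\{k\ge1:\ell_{k-1}=1,\ \ell_k=0\}.$$

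**Definition II.1.** A sequence is *$(n,m)$-acceptable* if $k_{\rm enter}\le n$ and $k_{\rm exit}>m$. For $m=\infty$, the second condition means $k_{\rm exit}=\infty$. As in [1], *acceptable* means $(k_s,k_p)$-acceptable. The *violation probability* $F^\pi(x)$ is the probability that the trajectory of $\pi$ from $x$ is not acceptable.

For a deterministic system, $F^\pi(x)<1$ means that $\pi$ is acceptable from $x$.

### C. Finding acceptable policies by reinforcement learning

For a bounded reward $r$, let
$$J^\pi(x):=\mathbb E_x^\pi\sum_{k\ge1}\gamma^{k-1}r(x_k,x_{k-1},u_{k-1}).$$
A policy is *optimal* if it maximizes this return over all strategies, from every $x$. Optimal policies exist when $\mathcal U$ is finite [14].

A reward is *model-free* if it is chosen independently of the dynamics and the initial state. It may depend on $\mathcal G$, on $\gamma$ and on all the time specifications.

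**Problem II.2.** (i) Bound $F^\pi(x)$ using a learned value function. (ii) Find the smallest bound on the violation probability of all optimal policies that a model-free reward can guarantee.

## III. Main results

Sections III-A and III-B address point (i). Sections III-C to III-E address point (ii).

### A. Reward structure

We use the structure introduced in [1].

**Assumption III.1.** The reward is
$$r(x',x,u)=r^b(x',x,u)+r_{\rm in}\mathbf 1\{x'\in\mathcal G\}+r_{\rm exit}\mathbf 1\{x\in\mathcal G,\ x'\notin\mathcal G\},$$
where $r^b\in[L_{\rm in},U_{\rm in}]$ if $x'\in\mathcal G$, and $r^b\in[L_{\rm out},U_{\rm out}]$ otherwise. The constants
$$R:=U_{\rm in}+r_{\rm in},\qquad a:=R-U_{\rm out},\qquad b:=a-r_{\rm exit}$$
satisfy $a>0$ and $b>0$.

Let $\Delta:=\max\{U_{\rm in}-L_{\rm in},\,U_{\rm out}-L_{\rm out}\}$. When $r^b=0$, we take all four bounds to be zero. Define
$$c(x',x):=a\,\mathbf 1\{x\notin\mathcal G,\ x'\notin\mathcal G\}+b\,\mathbf 1\{x\in\mathcal G,\ x'\notin\mathcal G\}.$$
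Checking each type of transition gives
$$c\le R-r\le c+\Delta.\tag{1}$$

### B. Assessing policies in value-based reinforcement learning

Let $\pi$ be a policy and let $V:\mathcal X\to\mathbb R$ be bounded. In the main application, $\pi$ is greedy for a learned $Q$ and $V=\max_uQ(\cdot,u)$. With $x'\sim P(\cdot\mid x,\pi(x))$, define the one-sided Bellman residual $\varepsilon$ and the *deficit* $W$ by
$$\varepsilon:=\sup_x\Big(V(x)-\mathbb E\big[r(x',x,\pi(x))+\gamma V(x')\big]\Big)^+,\qquad W:=\frac{R+\varepsilon}{1-\gamma}-V.\tag{2}$$
Let $w\in(0,\infty]$ be any upper bound on $W$ over $\mathcal X\setminus\mathcal G$. Set
$$M_0:=0,\qquad M_{n+1}:=\gamma M_n+a\max\{1,M_n/w\},\qquad\mu:=\min\{M_{k_s},\,b\gamma^{k_p-1}\}.\tag{3}$$
Then $M_n\ge a[n]$, with equality if $w=\infty$.

**Theorem III.2.** *Let Assumption III.1 hold. For every policy $\pi$, every bounded $V$ and every $x\in\mathcal X$,*
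$$M_{k_s}\,\mathbb P^\pi_x(k_{\rm enter}>k_s)+b\gamma^{k_p-1}\,\mathbb P^\pi_x(k_{\rm exit}\le k_p)\le W(x).\tag{4}$$
*In particular, $F^\pi(x)\le W(x)/\mu$. If the system is deterministic and $V(x)>\frac{R+\varepsilon}{1-\gamma}-\mu$, then $\pi$ is acceptable from $x$.*

*Proof.* By (2) and (1),
$$W(x)\ge\mathbb E\big[R-r+\gamma W(x')\big]\ge\mathbb E\big[c(x',x)+\gamma W(x')\big].\tag{5}$$
Thus $\inf W\ge\gamma\inf W$. Since $W$ is bounded, $W\ge0$.

Let $p_n(x):=\mathbb P_x^\pi(k_{\rm enter}>n)$ and $q_m(x):=\mathbb P_x^\pi(k_{\rm exit}\le m)$. Let $B_0:=0$, and $B_m:=b\gamma^{m-1}$ for $m\ge1$. We show by induction on $n+m$ that
$$M_np_n+B_mq_m\le W\quad\text{on }\mathcal X,\qquad n,m\ge0.\tag{6}$$
For $n=m=0$ this says $W\ge0$. Otherwise, put $n':=\max\{n-1,0\}$ and $m':=\max\{m-1,0\}$, and assume (6) for $(n',m')$. Since $q_0=0$, we have $B_mq_{m'}=\gamma B_{m'}q_{m'}$ for every $m$.

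*Case 1: $x\in\mathcal G$.* Here $p_n(x)=0$, so we may assume $m\ge1$. By the Markov property,
$$q_m(x)=\mathbb E\big[\mathbf 1\{x'\notin\mathcal G\}+\mathbf 1\{x'\in\mathcal G\}\,q_{m'}(x')\big].$$
We have $B_m\le b$ and, by induction, $B_mq_{m'}\le\gamma W$. Hence $B_mq_m(x)\le\mathbb E[c+\gamma W(x')]$, and (5) gives (6).

*Case 2: $x\notin\mathcal G$.* The first step is not an exit, so the left side of (6) at $x$ equals $\mathbb E\,Z(x')$, where
$$Z:=M_np_{n'}+\gamma B_{m'}q_{m'}.$$
If $n=0$ or $x'\in\mathcal G$, the first term vanishes and $Z(x')\le\gamma W(x')$. Otherwise, (3) gives, at $x'$,
$$Z=\gamma\big(M_{n'}p_{n'}+B_{m'}q_{m'}\big)+a\max\{p_{n'},\,M_{n'}p_{n'}/w\}\le\gamma W+a,$$
because $p_{n'}\le1$ and $M_{n'}p_{n'}(x')\le W(x')\le w$. In both situations $Z(x')\le c(x',x)+\gamma W(x')$, and (5) gives (6).

Taking $(n,m)=(k_s,k_p)$ proves (4). The other claims follow by the union bound. ∎

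No better bound on $F^\pi(x)$ can be deduced from $W(x)$ and $w$.

**Proposition III.3.** *Let $r^b=0$ and $k_p\ge2$, and let $\mathcal G$ and $\mathcal X\setminus\mathcal G$ be infinite. Fix $a,b>0$, $w\in(0,\infty]$ and $0\le d\le\min\{w,\mu\}$. There are a system, a policy $\pi$ and a state $x\notin\mathcal G$ such that, for $V=J^\pi$, we have $W\le w$ outside $\mathcal G$, $W(x)=d$ and $F^\pi(x)=d/\mu$.*

*Proof.* See the Appendix. ∎

**Remark III.4 (Relation to [1]).** The upper bounds on $r_{\rm in}$ and $r_{\rm exit}$ in [1, Assumption III.4] rearrange to
$$\frac R{1-\gamma}-\sigma\le a[k_s],\qquad\frac R{1-\gamma}-\sigma\le b\gamma^{k_p-1}.\tag{7}$$
Suppose that $\sigma<R/(1-\gamma)$, as the shaping algorithm of [1] ensures. Take a deterministic system, $w=\infty$ and $V=J^\pi$, so that $\varepsilon=0$. Theorem III.2 then says that $J^\pi(x)>\sigma$ implies acceptability. Under the sign hypothesis, this is [1, Thm. III.17]. Taking $V=\max_uQ$ instead requires no comparison with the true return.

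The condition on $\sigma$ cannot simply be omitted from [1]. The values $r^b=0$, $r_{\rm in}=0$, $\sigma=1$ and $r_{\rm exit}=\gamma^{1-k_p}$, with $k_p\ge3$, satisfy [1, Assumptions III.1 and III.4]. Yet a trajectory that exits at time 2 earns more than $\sigma$.

The standard monotonicity argument for the Bellman operator [15] makes the residual vanish throughout learning.

**Corollary III.5.** *Let the system be finite and deterministic, and let Assumption III.1 hold. Run Q-learning from $Q\equiv\min r/(1-\gamma)$, with any exploration rule and any step sizes in $[0,1]$. At every iteration, the greedy policy is acceptable from each $x$ with $\max_uQ(x,u)>R/(1-\gamma)-\mu$.*

*Proof.* Let $(\mathcal TQ)(x,u):=r(f(x,u),x,u)+\gamma\max_vQ(f(x,u),v)$. Initially $Q\le\mathcal TQ$. If this holds before an update, the new table satisfies $Q\le Q'\le\mathcal TQ\le\mathcal TQ'$. Hence $\varepsilon=0$ at every iteration, and Theorem III.2 applies. ∎

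### C. A procedure for reward shaping

From now on, $k_s,k_p\ge2$. Define the *cost* of a label sequence by
$$C(\ell):=\sum_{k\ge1}\gamma^{k-1}\left(\frac{\mathbf 1\{\ell_{k-1}=\ell_k=0\}}{[k_s]}+\frac{\mathbf 1\{\ell_{k-1}=1,\ \ell_k=0\}}{\gamma^{k_p-1}}\right).\tag{8}$$
Every unacceptable sequence has $C\ge1$. Indeed, if $k_{\rm enter}>k_s$, the first $k_s$ terms sum to 1. If $k_{\rm exit}\le k_p$, the term $k=k_{\rm exit}$ is at least 1.

> **Algorithm 1: Balanced reward shaping**
>
> **Input:** $\mathcal G$, $k_s$, $k_p$, $\gamma$, a bounded reward $r^b$, and a tolerance $\eta>0$ ($\eta=0$ is allowed if $\Delta=0$).
> 1. Choose $s>0$ with $s\eta\ge\Delta/(1-\gamma)$.
> 2. Set $a\leftarrow s/[k_s]$ and $b\leftarrow s\gamma^{1-k_p}$.
> 3. Set $r_{\rm in}\leftarrow a+U_{\rm out}-U_{\rm in}$ and $r_{\rm exit}\leftarrow a-b$.
>
> **Output:** the reward of Assumption III.1 and the threshold $\sigma=R/(1-\gamma)-s$.

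This choice makes both inequalities in (7) tight. It is one of the choices allowed in [1], and is the one used in the experiments there. What is new is the following guarantee and its optimality.

**Theorem III.6.** *Use the reward of Algorithm 1. Let $\pi'$ be any strategy, and let $\pi$ be a policy with $J^\pi(x)\ge J^{\pi'}(x)$, for example an optimal one. Then*
$$F^\pi(x)\le\mathbb E_x^{\pi'}C+\eta.$$
*If the right side is less than 1, then also $J^\pi(x)>\sigma$.*

*Proof.* Summing (1) along trajectories gives
$$s\,\mathbb E^\pi_xC\le\frac R{1-\gamma}-J^\pi(x)\le\frac R{1-\gamma}-J^{\pi'}(x)\le s\,\mathbb E^{\pi'}_xC+s\eta.$$
Both claims follow, since $F^\pi(x)\le\mathbb E^\pi_xC$. ∎

### D. Optimality of the procedure

We now compare Algorithm 1 with rewards that need not have the structure of Assumption III.1. In this subsection, $\mathcal G$ and $\mathcal X\setminus\mathcal G$ are uncountable and $|\mathcal U|\ge2$.

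**Theorem III.7.** *Let $\Lambda$ be any probability law on label sequences with $\ell_0=0$, and let $r(x',x)$ be any bounded reward. There are a system and a state $x_0\notin\mathcal G$ such that*

1. *some policy generates labels with law $\Lambda$ from $x_0$;*
2. *some optimal policy $\pi$ has $F^\pi(x_0)\ge\min\{1,\mathbb E_\Lambda C\}$.*

*If $\Lambda$ is concentrated on one sequence with $C\ge1$, the system can be taken deterministic. In that case, for finite $\mathcal U$, the result also holds for every bounded reward $r(x',x,u)$.*

*Proof.* We average the reward over states, find a bad competitor for the averaged reward, and realize both behaviors in one system.

*Step 1: averaging.* Fix atomless probability measures $\nu_0$ on $\mathcal X\setminus\mathcal G$ and $\nu_1$ on $\mathcal G$. Let
$$r_{ij}:=\iint r(x',x)\,\nu_i(dx)\,\nu_j(dx').$$
We normalize these four numbers with a potential, as in [2]. Put $\varphi_0:=r_{01}-r_{11}$, $\varphi_1:=0$ and
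$$d_{ij}:=r_{11}+\varphi_i-\gamma\varphi_j-r_{ij}.$$
Then $d_{01}=d_{11}=0$. For $\ell_0=0$, telescoping gives
$$\sum_{k\ge1}\gamma^{k-1}r_{\ell_{k-1}\ell_k}=K-D(\ell),\qquad D(\ell):=\sum_{k\ge1}\gamma^{k-1}d_{\ell_{k-1}\ell_k},\tag{9}$$
where $K:=r_{11}/(1-\gamma)+\varphi_0$.

*Step 2: a competitor.* Let $p:=\min\{1,\mathbb E_\Lambda C\}$. We construct a law $\Lambda'$ with $\mathbb E_{\Lambda'}D\le\mathbb E_\Lambda D$ that gives probability at least $p$ to unacceptable sequences.

Write label sequences as words starting at $\ell_0$. The words $0^{k_s+1}1^\infty$ and $0\,1^{k_p-1}0\,1^\infty$ are unacceptable. Their $D$-values are $d_{00}[k_s]$ and $d_{10}\gamma^{k_p-1}$. Let $m$ be the smaller value, and let $\ell^-$ be one of these two words attaining it. Note also that $D(01^\infty)=0$.

If $m>0$, then $D\ge mC$ term by term. Let $\Lambda'$ give mass $p$ to $\ell^-$ and mass $1-p$ to $01^\infty$. Then
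$$\mathbb E_{\Lambda'}D=pm\le m\,\mathbb E_\Lambda C\le\mathbb E_\Lambda D.$$

If $m\le0$, we claim that an unacceptable word minimizes $D$. Minimizing $D$ is a discounted control problem on the two labels, so a stationary rule is optimal. Thus one of $0^\infty$, $(01)^\infty$ and $01^\infty$ is a minimizer. The first two are unacceptable, since $k_p\ge2$. If the third is a minimizer, then $\min D=0\ge m$, so $\ell^-$ is a minimizer too. Let $\Lambda'$ be the point mass at an unacceptable minimizer.

In both cases, $\Lambda'$ is a point mass when $p=1$.

*Step 3: the system.* Put $\Lambda_1:=\Lambda'$ and $\Lambda_2:=\Lambda$. For $i=1,2$, form the tree whose nodes are the finite prefixes of positive $\Lambda_i$-probability. Label each node by its last letter, and use the conditional probabilities of $\Lambda_i$ as transition probabilities.

Identify the two roots. At the root, one input leads into tree 1 and all other inputs lead into tree 2. At other nodes the input has no effect.

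Assign to each node of label $j$ an independent random state with law $\nu_j$. There are countably many nodes, so these states are almost surely distinct. Making every other state absorbing defines a system on $\mathcal X$. Let $x_0$ be the state at the root.

Let $J_i$ be the expected return from $x_0$ through tree $i$. It is a bounded function of the assigned states. By Fubini's theorem and (9), its mean over the assignment is $K-\mathbb E_{\Lambda_i}D$. So $J_1-J_2$ has nonnegative mean, and some assignment of distinct states has $J_1\ge J_2$. In that system, entering tree 1 is optimal and entering tree 2 generates $\Lambda$.

*Step 4: the deterministic case.* If $\Lambda$ is a point mass with $C\ge1$, both trees are paths. For a reward that depends on $u$, apply Steps 1–3 to $\bar r(x',x):=\max_ur(x',x,u)$. At the root, let the input that leads into path 1 be one attaining this maximum on the first edge of path 1. The best return through path 1 is then $J_1$, while every return through path 2 is at most $J_2\le J_1$. ∎

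Thus the single reward of Algorithm 1 with $r^b=0$ is minimax among rewards $r(x',x)$ for all $\Lambda$ at once.

We now specialize to requirements expressed by times. For an integer $k_z\ge1$, a time $k_q$ with $k_z\le k_q\le\infty$, and $\delta\in[0,1]$, define, with $\gamma^\infty=0$,
$$\rho:=\frac{1-\gamma^{k_z-1}}{1-\gamma^{k_s}}+\frac{\gamma^{k_q-k_p+1}}{1-\gamma^2},\qquad\rho_\delta:=(1-\delta)\rho+\delta\,\frac{\gamma^{2-k_p}}{1-\gamma^2}.\tag{10}$$

**Corollary III.8.** *Consider all systems and initial states $x\notin\mathcal G$ for which some strategy is $(k_z,k_q)$-acceptable with probability at least $1-\delta$.*

1. *With Algorithm 1, every optimal policy has $F^\pi(x)\le\rho_\delta+\eta$. No bounded model-free reward $r(x',x)$ guarantees a bound below $\min\{1,\rho_\delta\}$.*
2. *Restrict to deterministic systems, $\delta=0$ and finite $\mathcal U$. A bounded model-free reward $r(x',x,u)$ that always makes every optimal policy acceptable exists if and only if $\rho<1$. In that case, Algorithm 1 with $\eta<1-\rho$ provides one for every bounded $r^b$.*

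*Proof.* Let $e_{ij}$ be the bracket in (8) for a transition from label $i$ to label $j$. Put $v_1:=\gamma^{1-k_p}/(1-\gamma^2)$ and $v_0:=\gamma v_1$. We claim that $e_{ij}+\gamma v_j\le v_i$ for all $i,j$. This is an equality for $i\ne j$, and is clear for $i=j=1$. For $i=j=0$ it follows from
$$\frac1{[k_s]}\le\frac1{1+\gamma}\le\frac{\gamma^{2-k_p}}{1+\gamma}=(1-\gamma)v_0.$$
Telescoping gives $C(\ell)\le v_{\ell_0}$, with equality for alternating labels.

A $(k_z,k_q)$-acceptable sequence with $\ell_0=0$ has label 1 from time $k_{\rm enter}$ through time $k_q$. Therefore
$$C\le\frac{[k_z-1]}{[k_s]}+\gamma^{k_q}v_1=\rho.$$
Equality holds for the sequence that enters at time $k_z$, stays through time $k_q$, and then alternates. In particular, $\rho\le v_0$.

It follows that the largest $\mathbb E_\Lambda C$ among the laws under consideration is $(1-\delta)\rho+\delta v_0=\rho_\delta$, and it is attained. Both statements now follow from Theorems III.6 and III.7. ∎

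If $k_z\le k_s$, then $\rho<1$ for all large finite $k_q$. The corresponding result [1, Prop. III.10] requires $k_q=\infty$.

**Remark III.9 (Feasibility alone is not enough).** Problem II.4(ii) of [1] asks for a reward whose maximization finds an acceptable policy whenever one exists. Take $k_z=k_s$ and $k_q=\max\{k_s,k_p\}$, so that $(k_z,k_q)$-acceptable sequences are acceptable. Then $k_q-k_p+1\le k_s-1$, and
$$\rho>\frac{[k_s-1]+\gamma^{k_s-1}}{[k_s]}=1.$$
By Theorem III.7, for finite $\mathcal U$, every bounded model-free reward has an unacceptable optimal policy on some deterministic system that admits an acceptable policy.

### E. Systems that can be settled from every state

Corollary III.8 assumes feasibility from one initial state. Feasibility from every state gives a much stronger guarantee. For $2\le k_z\le k_s$, let
$$\tau:=\left(\frac{1-\gamma^{k_z-1}}{1-\gamma^{k_z}}\right)^{k_s-k_z+1}.\tag{11}$$

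**Theorem III.10.** *Consider the systems in which, from every $x\notin\mathcal G$, some strategy is almost surely $(k_z,\infty)$-acceptable.*

1. *Let Assumption III.1 hold with $b\gamma^{k_p-1}\ge a[k_z-1]/\tau$. If $\Delta=0$, every optimal policy has $F^\pi(x)\le\tau$ for all $x\notin\mathcal G$. For any fixed bounded $r^b$, the bound is $\tau+o(1)$ as $a\to\infty$, uniformly over these systems.*
2. *Let $\mathcal G\neq\varnothing$, let $\mathcal X\setminus\mathcal G$ be infinite, and let $|\mathcal U|\ge2$. For every bounded reward $r(x',x)$ and every $\tau'<\tau$, one of these systems has an optimal policy with $F^\pi(x)>\tau'$ at some $x\notin\mathcal G$.*

*Proof.* For part 1, let $\pi$ be optimal and take $V=J^\pi$, so that $\varepsilon=0$. Comparing with the assumed strategies and using (1), we may take
$$w=a[k_z-1]+\frac{\Delta}{1-\gamma}.$$

Suppose that $\Delta=0$. Then (3) gives $M_{k_z-1}=w$. Each later step multiplies $M_n$ by $\gamma+a/w=[k_z]/[k_z-1]>1$. Hence $M_{k_s}=w/\tau=\mu$, and Theorem III.2 gives $F^\pi(x)\le\tau$.

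In general, $M_{k_s}/a$ is a continuous function of $w/a$, and $w/a\to[k_z-1]$ as $a\to\infty$. Therefore
$$F^\pi(x)\le\frac w\mu\le\max\left\{\frac w{M_{k_s}},\ \frac{\tau w}{a[k_z-1]}\right\}\longrightarrow\tau.$$
Part 2 is proved in the Appendix. ∎

## IV. Numerical examples

The following figures are evaluations of (10) and (11); no simulations were run. We use the parameters of both experiments in [1], namely $\gamma=0.99$, $k_s=500$ and $k_p=1000$.

*Deterministic systems.* For $k_z=500$, we have $\rho<1$ exactly when $k_q\ge2346$. Shaping therefore succeeds whenever some trajectory settles on time and stays through time 2346. No model-free reward achieves the same with 2345.

*Stochastic systems.* Let $k_z=50$ and $k_q=\infty$. If this behavior is almost surely feasible from the initial state, the minimax violation probability is $\rho\approx0.39$. If it is feasible from every state outside $\mathcal G$, the minimax value is $\tau\approx8.8\cdot10^{-4}$.

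*Sensitivity.* The factor $\gamma^{2-k_p}/(1-\gamma^2)$ in $\rho_\delta$ is about $1.1\cdot10^6$. So feasibility with probability $1-10^{-6}$ gives no worst-case guarantee on optimal policies, for any model-free reward $r(x',x)$.

## V. Conclusions

We have extended the value certificate of [1] to stochastic systems and replaced its sign hypothesis by an explicit residual. We have also determined the best guarantees that model-free rewards on state transitions can give for settling and permanence.

Two limitations remain. The residual is a supremum over states, and bounding it for a neural approximator is a separate verification task. Also, the stochastic lower bounds concern rewards that do not depend on the input, a class that includes the correction terms of [1]. Input-dependent rewards cannot help in the deterministic case with finitely many inputs, but we have not settled whether they can help in the stochastic case.

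## Appendix

Fix $g\in\mathcal G$. In all systems below, every state whose transitions are not specified, including $g$, moves to $g$ under every input.

### Proof of Proposition III.3

The inputs will have no effect. Since $r^b=0$ and $V=J^\pi$, the deficit $W$ is the expected discounted sum of $c$.

*Case 1: $\mu=b\gamma^{k_p-1}$.* With probability $d/\mu$, the system follows from $x$ a path with labels $0\,1^{k_p-1}0$, made of distinct states other than $g$, and then moves to $g$. Otherwise it moves from $x$ directly to $g$. Then $W(x)=d$ and $F^\pi(x)=d/\mu$. At all other states outside $\mathcal G$, $W=0$.

*Case 2: $\mu=M_{k_s}$.* Take distinct $y_0,\dots,y_{k_s}\notin\mathcal G$, and let $x:=y_{k_s}$. Put $W_n:=\min\{M_n,w\}$ for $n<k_s$, and $W_{k_s}:=d$. Let $y_{n+1}$ move to $y_n$ with probability
$$\theta_n:=\frac{W_{n+1}}{a+\gamma W_n},$$
and to $g$ otherwise.

We check that $\theta_n\le1$. If $M_n\le w$, then $a+\gamma W_n=M_{n+1}\ge W_{n+1}$. If $M_n>w$, then $w<a/(1-\gamma)$, since otherwise $M_j=a[j]<w$ for all $j$. In that case $a+\gamma W_n>w\ge W_{n+1}$.

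By induction, $W(y_n)=W_n\le w$. For $1\le n<k_s$, (3) gives $a+\gamma W_n=W_nM_{n+1}/M_n$. Also $a+\gamma W_0=M_1$. The product of the $\theta_n$ therefore telescopes:
$$F^\pi(x)=\prod_{n=0}^{k_s-1}\theta_n=\frac d{M_{k_s}}.\qquad∎$$

### Proof of Theorem III.10, part 2

For $y,y'\notin\mathcal G$, define
$$S(y):=r(g,y)+\frac{\gamma\,r(g,g)}{1-\gamma},\qquad\alpha(y,y'):=S(y)-r(y',y)-\gamma S(y').$$
A trajectory that stays outside $\mathcal G$ until it moves to $g$ has return
$$S(x_0)-\sum_{1\le k<k_{\rm enter}}\gamma^{k-1}\alpha(x_{k-1},x_k).$$
This also holds if $k_{\rm enter}=\infty$. Maximizing the return thus means minimizing the discounted $\alpha$-cost, with moves to $g$ costing nothing.

Ramsey's theorem [16] states that every finite coloring of the pairs of an infinite set has an infinite monochromatic subset. Start with a sequence of distinct states outside $\mathcal G$, and color each pair by whether $\alpha(\text{earlier},\text{later})$ is positive. After passing to a monochromatic subsequence, apply the theorem repeatedly, each time bisecting a bounded interval that contains the remaining values of $\alpha$.

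A diagonal choice gives distinct $z_1,z_2,\ldots\notin\mathcal G$ and a number $L$ with the following properties. The values $\alpha_{ij}:=\alpha(z_i,z_j)$, $i<j$, are all nonpositive or all positive, and
$$\sup_{j>i}|\alpha_{ij}-L|\to0\quad\text{as }i\to\infty.$$
Fix an input $u^*$. There are three cases.

*Case 1: all $\alpha_{ij}\le0$.* Let $z_i$ move to $z_{i+1}$ under $u^*$, and to $g$ under the other inputs. Every state can be settled in one step. Always using $u^*$ is optimal, and it never reaches $\mathcal G$ from $z_1$.

*Case 2: $L>0$.* Choose $0<\theta<[k_z-1]/[k_z]$ with $\theta^{k_s-k_z+1}>\tau'$. For an integer $N\ge1$, put $y_n:=z_{N+k_s-n}$ for $0\le n\le k_s$, and define the transitions as follows.

- For $1\le n<k_z$, the state $y_n$ moves to $y_{n-1}$.
- For $n\ge k_z$, the input $u^*$ moves $y_n$ to $y_{n-1}$ with probability $\theta$, and to $g$ otherwise. All other inputs move $y_n$ to $y_{k_z-2}$.

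Avoiding $u^*$ reaches $g$ within $k_z$ steps from every state.

Suppose first that all edges between the $y_n$ cost exactly $L$. At $y_n$ with $n\ge k_z$, the other inputs have total cost $L[k_z-1]$. The optimal cost at $y_{n-1}$ is at most $L[k_z-1]$. So $u^*$, followed by optimal play, costs at most
$$\theta\big(L+\gamma L[k_z-1]\big)=\theta L[k_z]<L[k_z-1].$$
Hence $u^*$ is strictly optimal at each such state.

Optimal costs are continuous in the finitely many edge costs, and the true edge costs tend to $L$ as $N\to\infty$. So $u^*$ remains optimal for large $N$. Starting from $y_{k_s}$, the optimal policy is at $y_0\notin\mathcal G$ at time $k_s$ with probability $\theta^{k_s-k_z+1}>\tau'$.

*Case 3: all $\alpha_{ij}>0$ and $L=0$.* Let $\beta_i:=\sup_{j>i}\alpha_{ij}$, which is positive and tends to 0. Fix $\zeta>0$. Choose recursively $i_0<j_0<i_1<j_1<\cdots$ such that, with $A_n:=\alpha_{i_nj_n}$,
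$$\beta_{i_n}\le(1+\zeta)A_n,\qquad\beta_{i_{n+1}}\le\zeta A_n.$$
At $z_{i_n}$, let $u^*$ lead to $z_{i_{n+1}}$ with probability $1/(1+2\zeta)$, and to $g$ otherwise. Let the other inputs lead to $z_{j_n}$, which moves to $g$. Every state can be settled within $2\le k_z$ steps.

The other inputs cost $A_n$. The optimal cost at $z_{i_{n+1}}$ is at most $A_{n+1}\le\zeta A_n$. So $u^*$, followed by optimal play, costs at most
$$\frac{(1+\zeta)A_n+\gamma\zeta A_n}{1+2\zeta}<A_n.$$
The optimal policy therefore uses $u^*$ at every $z_{i_n}$. From $z_{i_0}$ it misses the settling time with probability $(1+2\zeta)^{-k_s}$, which exceeds $\tau'$ for small $\zeta$. ∎
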